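\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cc}{\textsc{Correlation Clustering}\xspace}
\newcommand{\fcc}{\textnormal{\textsc{Fair Correlation Clustering}}\xspace}
\newcommand{\rfcc}{\textnormal{\textsc{Relaxed Fair Correlation Clustering}}\xspace}
\newcommand{\thrPart}{\textsc{3-Partition}\xspace}
\newcommand{\NP}{\textnormal{\textsf{NP}}\xspace}
\newcommand{\mcP}{\mathcal{P}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\ex}{ex}
\newcommand{\problem}[3]{\begin{center}\fbox{\begin{minipage}{.92\textwidth}
#1\\[4pt]
\begin{tabular}{@{}p{.1\textwidth}p{.84\textwidth}}
\textbf{Input:} & #2\\ \textbf{Task:} & #3
\end{tabular}\end{minipage}}\end{center}}

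\title{A Short Hardness Proof for\\ Fair Correlation Clustering in Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair clustering asks that every cluster reflect the proportions in which the
values of a sensitive attribute occur in the input. Casel, Friedrich,
Schirneck, and Wietheger~[FORC 2023] showed that this requirement makes \cc
\NP-hard on trees of diameter~4 with two colors in a ratio of $1:c$, even if
the proportions only have to be met approximately. Their proofs, one for exact
and one for relaxed fairness, work out the precise structure of an optimal
clustering.

We give one short proof for both statements that needs no such structure. Up
to a shift and a factor of two, the cost of a clustering is the total squared
deviation of its cluster sizes plus four times the number of cut edges. After
scaling an instance of \thrPart, a single overloaded cluster makes this
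quantity large. The same identity gives hardness on a single path with two
colors. This replaces the earlier proof for trees of degree~5 and answers a
question of Casel et al.
\end{abstract}

\section{Introduction}

A clustering computed from biased data can separate people by an attribute
that should play no role in the decision. Chierichetti, Kumar, Lattanzi, and
Vassilvitskii~\cite{CKLV} proposed to prevent this by coloring the objects
according to the attribute and prescribing the share of each color in each
cluster. Bera, Chakrabarty, Flores, and Negahbani~\cite{BCFN} let these shares
vary within intervals. We use both notions in the form given in~\cite{CFSW}.

\begin{definition}[Fair and Relaxed Fair Sets]\label{def:fair}
Let $V$ be a finite set with color classes $V_1,\dots,V_k$. A nonempty set
$S\subseteq V$ is \emph{fair} if $|S\cap V_i|/|S|=|V_i|/|V|$ for each $i$.
Given rational \emph{fairness bounds} $0<p_i\le |V_i|/|V|\le q_i<1$, it is
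\emph{relaxed fair} if $p_i\le |S\cap V_i|/|S|\le q_i$ for each $i$.
\end{definition}

A \emph{clustering} of a graph is a partition $\mcP$ of its vertices into
\emph{clusters}, and it is (relaxed) fair if all clusters are. An edge is
\emph{cut} if its ends lie in different clusters. The \cc objective is
\[
  \cost(\mcP)=\#\{\text{non-adjacent pairs inside clusters}\}
             +\#\{\text{cut edges}\}.
\]
Without fairness, this is easy to minimize on forests. The main hardness
theorem of Casel, Friedrich, Schirneck, and Wietheger~\cite{CFSW} states that
with fairness, exact or relaxed, the problem is \NP-hard already on
two-colored trees of diameter~4. The purpose of this paper is to prove that
theorem with as little work as possible. The only outside result we use is
the strong \NP-hardness of \thrPart.

\subsection{Related Work}

\cc was named by Bansal, Blum, and Chawla~\cite{BBC}. The study of its fair
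variant began with the approximation algorithms of Ahmadian, Epasto, Kumar,
and Mahdian~\cite{AEKM} and of Ahmadi, Galhotra, Saha, and
Schwartz~\cite{AGSS}. Recently, Blaha, Ganian, Gillig, H{\o}jlev, and
Wietheger~\cite{BGGHW} gave parameterized algorithms, citing the hardness on
trees as the limit of what most graph parameters can achieve. We know of no
proof of that hardness other than the ones in~\cite{CFSW}.

The reductions descend from work on \textsc{$k$-Balanced Partitioning}, where
a graph has to be divided into $k$ equally large parts by cutting few edges.
Andreev and R\"acke~\cite{AR} reduced \thrPart to this problem. Feldmann and
Foschini~\cite{FF} did so on trees, representing the numbers by scaled stars.
Feldmann~\cite{F} handled nearly balanced partitions by assigning each gadget
to the part that holds most of it. We use the colored tree of Casel et al.\
and analyze it with the scaling and rounding idea of~\cite{FF,F}.

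On paths, the problem is close to the paint shop problem of Epping,
Hochst\"attler, and Oertel~\cite{EHO}. That problem is \NP-hard for two
letters, but the hard instances prescribe unfair parts, as noted
in~\cite{CFSW}. Our proof for paths counts the components of an auxiliary
graph, each of which must have balance zero. This device is known from the
problem of settling debts with few transfers, see Verhoeff~\cite{V} and
P\u{a}tca\c{s}~\cite{P}.

\section{Contribution}

We describe what the new proof consists of and which earlier steps it removes.
Table~\ref{tab:results} lists the results.

\begin{table}[t]
\centering
\caption{Graph classes on which we prove \NP-hardness for two colors in a
ratio of $1:c$, where $c$ depends on the instance. Each of our theorems covers
exact and relaxed fairness.}
\label{tab:results}
\medskip
\begin{tabular}{lccc}
\toprule
Graph Class & Exact, in~\cite{CFSW} & Relaxed, in~\cite{CFSW} & Here\\
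\midrule
trees of diameter 4 & \NP-hard & \NP-hard & Theorem~\ref{thm:tree}\\
forests of prescribed shape & \NP-hard & \NP-hard & Theorem~\ref{thm:forest}\\
trees of degree at most 5 & \NP-hard & open & Theorem~\ref{thm:path}\\
paths & open & open & Theorem~\ref{thm:path}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Bounded Diameter and Relaxed Fairness}

For exact fairness, the proof in~\cite[Sections~4.1 and~5.1]{CFSW} first shows
by a splitting argument that all clusters of an optimal solution have minimum
size. It then counts disagreements by color to show that the center of the
tree is clustered with exactly three stars. The splitting argument does not
cover relaxed fairness, so a second proof is given
in~\cite[Section~7.2]{CFSW}. It uses two lemmas based on the Cauchy--Schwarz
inequality, determines the number of clusters, and repeats the analysis of the
central cluster with a case distinction on its size.

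We need none of these steps. Completing a square in the cost shows that
unequal cluster sizes and cut edges are two nonnegative penalties that add up
(Lemma~\ref{lem:excess}). It is therefore unnecessary to show that the sizes
are equal. In a no-instance, some cluster contains the centers of stars that
are much too large for it in total. Every surplus vertex either stays and
enlarges the cluster or leaves and cuts an edge, and both are penalized. The
argument uses fairness only to bound the number of clusters from above, so it
is the same for both notions.

\subsection{Maximum Degree}

The proof for trees of degree~5 in~\cite{CFSW} relies on a gadget and a
cutting lemma from~\cite{FF}. We give a direct reduction to paths instead. The
parts of the path meet in edges between two vertices of the rare color. Every
cheap clustering cuts these edges, so the path behaves like a forest. The
proof of the main theorem does not depend on this result.

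\subsection{Summary and Outlook}

One identity and three short reductions yield all hardness results
of~\cite{CFSW} for two-colored forests. We do not revisit the other parts of
that paper, namely its algorithms and its hardness results for many colors or
for graphs with cycles. Lemma~\ref{lem:excess} holds for every graph and may
also be useful in algorithms for relaxed fairness, where the cluster sizes are
not known in advance.

\section{Preliminaries}

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$ and use $n$ and $m$ for the numbers of vertices
and edges of a graph. The number of edges cut by a clustering is $\chi$. A
\emph{star} is a tree in which one vertex, its \emph{center}, is adjacent to
all others. Vertices are \emph{blue} or \emph{red}. The color ratio is $1:c$,
for a positive integer $c$, if there are $c$ times as many red vertices as
blue ones.

\subsection{Problem Definitions}\label{sec:problems}

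\problem{\rfcc}
{A vertex-colored graph and fairness bounds as in Definition~\ref{def:fair}.}
{Compute a relaxed fair clustering of least cost.}

\noindent
\fcc is the special case $p_i=q_i=|V_i|/|V|$. A fair clustering is relaxed
fair for every choice of the bounds. Our reductions start from the following
problem, which is \NP-hard even if the numbers are written in unary~\cite{GJ}.

\problem{\thrPart}
{Positive integers $a_1,\dots,a_{3t}$ and $B$ with $\sum_i a_i=tB$ and
$B/4<a_i<B/2$ for all~$i$.}
{Decide whether the $a_i$ can be divided into $t$ groups of sum $B$ each.}

\noindent
The bounds on the $a_i$ force any such group to be a triple. Multiplying $B$
and all $a_i$ by
\[
  M=40t
\]
preserves the answer and keeps the unary encoding polynomial. \emph{We
therefore assume throughout that $B$ and all $a_i$ are multiples of $M$.}

\section{Structural Insights}

Consider a graph with color ratio $1:c$ and $b$ blue vertices. Put $d=c+1$, so
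that $n=bd$. The lower fairness bounds are positive, so every cluster of a
relaxed fair clustering $\mcP$ contains a blue vertex. Hence there are at most
$b$ clusters. We list them as $S_1,\dots,S_b$, appending empty sets if there
are fewer, and define the \emph{excess} of $\mcP$ as
\[
  \ex(\mcP)=\sum_{j=1}^{b}\bigl(|S_j|-d\bigr)^2+4\chi .
\]
The next lemma is the usual count of pairs, see~\cite{CFSW}
or~\cite[Observation~2]{BGGHW}, with the square completed.

\begin{lemma}\label{lem:excess}
Every relaxed fair clustering $\mcP$ satisfies
$2\cost(\mcP)=(d-1)n-2m+\ex(\mcP)$.
\end{lemma}

\begin{proof}
There are $\sum_j\binom{|S_j|}{2}$ pairs inside clusters, and $m-\chi$ of them
are edges. Thus $2\cost(\mcP)=\sum_j|S_j|^2-n-2m+4\chi$. Since
$\sum_j|S_j|=n=bd$, we have $\sum_j|S_j|^2=\sum_j(|S_j|-d)^2+dn$.
\end{proof}

Minimizing the cost is thus the same as minimizing the excess.

\section{Hardness Results}

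Each reduction below builds a graph with color ratio $1:B$ in polynomial time,
so $d=B+1$. Neither the graph nor the threshold on the excess depends on the
fairness bounds.

\subsection{Forests and Trees}

We begin with the main theorem.

\begin{theorem}[Casel et al.~\cite{CFSW}]\label{thm:tree}
For two colors in a ratio of $1:c$, \fcc is \NP-hard on trees of diameter~$4$.
So is \rfcc, for every choice of fairness bounds.
\end{theorem}

\begin{proof}
Given an instance of \thrPart, take a red star on $a_i$ vertices for each
$i\in[3t]$ and a blue star on $t$ vertices. Join the blue center to every red
center. The result is a tree of diameter~4 with $b=t$, and only $4t-1$ of its
edges lie outside the red stars.

For a yes-instance, form one cluster per group, consisting of the red stars of
that group and one blue vertex. This clustering is fair, all its clusters have
size $d$, and it cuts no edge of a red star. Its excess is at most
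$4(4t-1)<16t$.

For a no-instance, let $\mcP$ be any relaxed fair clustering. Assign each
$a_i$ to the set among $S_1,\dots,S_t$ that contains the center of its star.
The $t$ resulting sums add up to $tB$ and are not all equal to $B$, so the sum
for some $S_j$ exceeds $B$. By divisibility, it is at least $B+M$. Every
vertex of a star assigned to $S_j$ either lies in $S_j$ or is a leaf whose
edge is cut. Hence $|S_j|+\chi\ge B+M$. As $x^2\ge x$ for all integers $x$,
\[
  \ex(\mcP)\ \ge\ |S_j|-d+\chi\ \ge\ M-1\ >\ 16t .
\]
By Lemma~\ref{lem:excess}, the minimum cost under either notion of fairness
decides the instance.
\end{proof}

The proof never uses where the $4t-1$ edges outside the red stars are placed.
To obtain any fixed diameter $D>4$, rearrange $D-2$ blue leaves into a path
hanging from the blue center. This needs $t\ge D-1$, and instances with
smaller $t$ can be solved by enumeration.

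If the graph may be disconnected, the threshold drops to zero.

\begin{theorem}[Casel et al.~\cite{CFSW}]\label{thm:forest}
Let $T_1,T_2,\dots$ be trees such that $T_a$ has $a$ vertices and can be
constructed in time polynomial in $a$. Both statements of
Theorem~\ref{thm:tree} also hold on forests whose components are copies of
these trees.
\end{theorem}

\begin{proof}
Take a red copy of $T_{a_i}$ for each $i\in[3t]$ and $t$ isolated blue
vertices. For a yes-instance, clustering by groups as above is fair and has
excess~0. Conversely, a relaxed fair clustering of excess~0 has $t$ clusters
of size $B+1$, each with exactly one blue vertex. It cuts no edge, so it
divides the $a_i$ into $t$ groups of sum $B$.
\end{proof}

\subsection{Paths}

Finally, we treat the case left open in~\cite{CFSW}.

\begin{theorem}\label{thm:path}
Both statements of Theorem~\ref{thm:tree} also hold on paths, and hence on
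trees of degree at most $\Delta$ for every $\Delta\ge2$.
\end{theorem}

\begin{proof}
For each $i\in[3t]$, take a \emph{long block}, which is a path with two blue
ends and $2B+a_i$ red inner vertices. Add $t$ \emph{short blocks}, each a
single blue vertex. Concatenate all $4t$ blocks in any order. The resulting
path has $b=7t$ blue and $7tB$ red vertices. By Lemma~\ref{lem:excess}, it
suffices to show that the minimum excess is below $M$ exactly for
yes-instances.

For a yes-instance, make a cluster of the first $d$ vertices of each long
block and another of its last $d$ vertices. This leaves $a_i$ red vertices in
the middle of the $i$-th long block. For each group, combine its middle
segments and one short block into a cluster. All clusters are fair and of
size~$d$. We cut $4t-1$ edges between blocks and $6t$ inside them, so the
excess is $4(10t-1)<M$.

Conversely, let $\mcP$ be relaxed fair with $\ex(\mcP)<M$. Then
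\begin{equation}\label{eq:small}
  \chi<10t
  \qquad\text{and}\qquad
  \sum_{j=1}^{7t}\bigl||S_j|-d\bigr|<M .
\end{equation}
Since $d>M$, no $S_j$ is empty. There are thus $7t$ clusters with exactly one
blue vertex each. In particular, all edges between blocks are cut. Deleting
the cut edges leaves at most $10t$ subpaths, each within one block and one
cluster.

Let $H$ be the bipartite graph with a node for each block and for each
cluster, in which a block and a cluster are adjacent if they intersect. Each
such intersection contains one of the subpaths. So $H$ has $11t$ nodes, at
most $10t$ edges, and therefore at least $t$ components.

Fix a component, with $x$ short blocks and with long blocks indexed by
$I\subseteq[3t]$. Its blocks and its clusters cover the same nonempty set $U$
of vertices. This set has $2|I|+x$ blue vertices and hence consists of that
many clusters. It follows that
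\[
  \sum_{j\colon S_j\subseteq U}\bigl(|S_j|-d\bigr)
  \ =\ |U|-(2|I|+x)\,d
  \ =\ \sum_{i\in I}a_i-xB .
\]
The left side has absolute value less than $M$ by~\eqref{eq:small}, and the
right side is a multiple of $M$. Thus $\sum_{i\in I}a_i=xB$, and $x\ge1$
because $U$ is nonempty. There are only $t$ short blocks, so $H$ has exactly
$t$ components, each with $x=1$. Their sets $I$ divide the $a_i$ into $t$
groups of sum~$B$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGSS}
S.~Ahmadi, S.~Galhotra, B.~Saha, and R.~Schwartz.
Fair correlation clustering. arXiv:2002.03508, 2020.

\bibitem{AEKM}
S.~Ahmadian, A.~Epasto, R.~Kumar, and M.~Mahdian.
Fair correlation clustering. In \emph{Proc.\ AISTATS}, 2020.

\bibitem{AR}
K.~Andreev and H.~R\"acke.
Balanced graph partitioning.
\emph{Theory of Computing Systems}, 39:929--939, 2006.

\bibitem{BBC}
N.~Bansal, A.~Blum, and S.~Chawla.
Correlation clustering. \emph{Machine Learning}, 56:89--113, 2004.

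\bibitem{BCFN}
S.~K. Bera, D.~Chakrabarty, N.~Flores, and M.~Negahbani.
Fair algorithms for clustering. In \emph{Proc.\ NeurIPS}, 2019.

\bibitem{BGGHW}
J.~Blaha, R.~Ganian, K.~Gillig, J.~S. H{\o}jlev, and S.~Wietheger.
Fair correlation clustering meets graph parameters. arXiv:2602.15683, 2026.

\bibitem{CFSW}
K.~Casel, T.~Friedrich, M.~Schirneck, and S.~Wietheger.
Fair correlation clustering in forests. In \emph{Proc.\ FORC}, 2023.
Section numbers refer to the full version, arXiv:2302.11295.

\bibitem{CKLV}
F.~Chierichetti, R.~Kumar, S.~Lattanzi, and S.~Vassilvitskii.
Fair clustering through fairlets. In \emph{Proc.\ NeurIPS}, 2017.

\bibitem{EHO}
T.~Epping, W.~Hochst\"attler, and P.~Oertel.
Complexity results on a paint shop problem.
\emph{Discrete Applied Mathematics}, 136:217--226, 2004.

\bibitem{F}
A.~E. Feldmann.
Fast balanced partitioning is hard even on grids and trees.
In \emph{Proc.\ MFCS}, 2012. Full version: arXiv:1111.6745.

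\bibitem{FF}
A.~E. Feldmann and L.~Foschini.
Balanced partitions of trees and applications.
\emph{Algorithmica}, 71:354--376, 2015.

\bibitem{GJ}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of
NP-Completeness}. W.~H. Freeman, 1979.

\bibitem{P}
C.~P\u{a}tca\c{s}.
The debts' clearing problem's relation with complexity classes.
\emph{Acta Mathematica Academiae Paedagogicae Ny\'iregyh\'aziensis},
28:217--226, 2012.

\bibitem{V}
T.~Verhoeff.
Settling multiple debts efficiently: An invitation to computing science.
\emph{Informatics in Education}, 3:105--126, 2004.

\end{thebibliography}

\end{document}
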